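# Convergence of Iterative Conditional Fitting with Far Fewer Observations than Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative conditional fitting estimates a Gaussian covariance matrix with prescribed zeros by a cycle of least squares regressions. Its convergence theory requires the sample size $n$ to be at least the number of variables $p$. We prove convergence far below this size, where the likelihood is typically unbounded. Suppose that the model holds, with bounded degrees and a well-conditioned covariance matrix. Started from the masked empirical covariance matrix, the unpenalized algorithm then converges with high probability to a strict local maximum, at a linear rate independent of $p$. On every graph, $n\ge C\sqrt p$ suffices. On graphs of subexponential growth, $n\ge C\log p$ suffices, and this order is optimal.

## 1 INTRODUCTION

In a covariance graph model, each missing edge of a bi-directed graph forces a covariance to vanish. Drton and Richardson (2003) proposed to fit such models by regressing each variable in turn on certain pseudo-variables. The method is now called *iterative conditional fitting* (ICF). Their Theorem 4 asserts that for $n\ge p$ the iterates converge, with probability one, to a saddle point or a local maximum of the likelihood.

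Each regression has only as many covariates as its vertex has neighbors, so $n\ge p$ looks excessive for a sparse graph. However, the proof rests on compactness of the level sets of the likelihood. For a connected graph and $n<p$, the likelihood is almost surely unbounded (Drton, Fox, Käufl and Pouliot 2019).

This article shows that ICF converges nonetheless. The required sample size is governed by a local volume of the graph rather than by $p$. It is of order $\log p$ for banded matrices and lattices, and $o(\sqrt p)$ for all graphs of bounded degree. We also exclude saddle points and obtain a dimension-free rate. In exchange, we assume that the model is true, restrict the starting value, and allow a small probability of failure. On a path, every well-conditioned starting value works, including the identity matrix.

Section 2 reviews the algorithm and earlier work. Section 3 develops the argument, which ends in our main result, Theorem 6. Section 4 derives explicit sample sizes and a lower bound, and Section 5 lists open questions.

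## 2 COVARIANCE GRAPH MODELS

### 2.1 THE LIKELIHOOD AND THE ALGORITHM

Let $G$ be a bi-directed graph on $V=\{1,\dots,p\}$, $p\ge2$, and let $\mathrm{sp}(i)=\{j\mid i\leftrightarrow j\}$. Let $\mathcal L$ be the space of symmetric matrices supported on the diagonal and the edges, with the trace inner product. Its positive definite elements form the cone $\mathbf P(G)$. Let $\mathcal L_i\subseteq\mathcal L$ consist of the matrices supported on row and column $i$. The orthogonal projections of arbitrary $p\times p$ matrices onto $\mathcal L$ and $\mathcal L_i$ are $\Pi$ and $\Pi_i$. Note that $\Pi(A^\top)=\Pi A$.

The columns of the $p\times n$ data matrix $Y$ are independent $\mathcal N(0,\Sigma_*)$ vectors, and $S=YY^\top/n$. Maximizing the likelihood amounts to minimizing
$$f(\Sigma)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S),\qquad \Sigma\in\mathbf P(G).$$
The likelihood equations are $\Pi(\Sigma^{-1}-\Sigma^{-1}S\Sigma^{-1})=0$.

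Step $i$ of ICF holds $\Sigma_{-i,-i}$ fixed. From this submatrix it computes the pseudo-variables $Z_i$, the residuals of $Y_{\mathrm{sp}(i)}$ given the variables outside $\mathrm{sp}(i)\cup\{i\}$. The section $(\Sigma+\mathcal L_i)\cap\mathbf P(G)$ has smooth coordinates $(B,\lambda)\in\mathbb R^{\mathrm{sp}(i)}\times(0,\infty)$ in which
$$f=\text{const}+\log\lambda+\frac{\|Y_i-BZ_i\|^2}{n\lambda};\tag{1}$$
see Drton and Richardson (2003, §4.3). The step minimizes (1) by least squares. It is *well defined* if $Z_iZ_i^\top$ is invertible and the residual is nonzero. An iteration consists of steps $1,\dots,p$, and $\hat\Sigma^{(r)}$ is the estimate after $r$ iterations.

Our default starting value is $\Pi S$, which is $S$ with the entries at non-edges set to zero. It is also the first iterate of Anderson's (1973) algorithm started from the identity.

### 2.2 EXISTING CONVERGENCE RESULTS

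Chaudhuri, Drton and Richardson (2007) extend the convergence theorem to multivariate updates, and Drton, Eichler and Richardson (2009) extend it to path diagrams. Both require $S$ to be positive definite. Cibinel, Roverato and Vinciotti (2024) point out this limitation. They prove stationarity of accumulation points for $n<p$ after adding a ridge penalty, which changes the objective and the algorithm.

The closest statistical guarantee is that of Zwiernik, Uhler and Richards (2017). Under the model, they study hill climbing from the same starting value $\Pi S$, using concavity of the likelihood on $\{0\prec\Sigma\prec2S\}$. Their analysis calls for $n\simeq14p$, and their region is empty when $n<p$.

### 2.3 ASSUMPTIONS AND TOOLS

Throughout, $d,\kappa\ge2$, all degrees are at most $d-1$, and $\Sigma_*\in\mathbf P(G)$ has eigenvalues in $[1/\kappa,\kappa]$. We fix $\alpha\in(0,1/2]$, put $\tau=\log(p/\alpha)$, and assume $n\ge\tau$. The letters $C$ and $c$ denote positive constants that may change between occurrences. Both $C$ and $1/c$ are bounded by an absolute power of $d\kappa$.

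We write $|A|_{\max}$ for the largest absolute entry of $A$, and $\|A\|_F$ for its Frobenius norm. Graph distance is denoted by $\operatorname{dist}$ and is set to $p$ between different components. Let
$$K=\Sigma_*^{-1},\quad W=S-\Sigma_*,\quad U=KY/\sqrt n,\quad N=KWK=UU^\top-K.$$
We use three standard facts.

- **(T1)** For symmetric $A$ and $t>0$, we have $|\operatorname{tr}(AW)|\le C\|A\|_F(\sqrt{t/n}+t/n)$ except with probability $4e^{-t}$. This follows from Laurent and Massart (2000, Lemma 1), applied separately to positive and negative eigenvalues.
- **(T2)** Let $F$ be a polynomial of degree at most $k$ in independent standard normal variables, with values in a Euclidean space. Then $\mathbb E\|F-\mathbb EF\|^2\le\mathbb E\|\nabla F\|_F^2$ (Poincaré inequality; Boucheron, Lugosi and Massart 2013). For $q\ge2$, also $(\mathbb E\|F\|^q)^{1/q}\le q^{k/2}(\mathbb E\|F\|^2)^{1/2}$ (hypercontractivity; Janson 1997).
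- **(T3)** For fixed $m\times m$ matrices $A_k$ and independent random signs, $\Pr(\|\sum\pm A_k\|\ge t)\le2m\exp\{-t^2/(2\sum\|A_k\|^2)\}$ (Tropp 2012).

By (T1) with $t=10\tau$, with probability at least $1-\alpha/2$,
$$|W|_{\max},\ |N|_{\max}\le\varepsilon:=C\sqrt{\tau/n}.\tag{2}$$

We also need exponential decay of $K$. The argument is that of Combes and Thomas (1973); compare Demko, Moss and Smith (1984).

**Proposition 1** *Let $b=1/(4d\kappa^2)$. If $\Omega=\operatorname{diag}(w)$ and $|\log w_j-\log w_k|\le b$ for all $j\leftrightarrow k$, then $\|\Omega K\Omega^{-1}\|\le2\kappa$. In particular, for every $j$,*
$$\sum_kK_{jk}^2e^{2b\operatorname{dist}(j,k)}\le4\kappa^2.\tag{3}$$

*Proof.* Each row and column of $\Omega\Sigma_*\Omega^{-1}-\Sigma_*$ has at most $d$ nonzero entries, each of size at most $2\kappa b$. This matrix therefore has norm at most $1/(2\kappa)$, which gives the first claim. For (3), take $w_k=e^{b\operatorname{dist}(j,k)}$ and consider column $j$. ∎

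## 3 THE ALGORITHM IN HIGH DIMENSIONS

### 3.1 THE IDEA

As Balakrishnan, Wainwright and Yu (2017) do for the EM algorithm, we follow the iterates near the true parameter. Write the gradient of $f$ at $\Sigma_*+H$ as
$$g(H)=\mathcal IH-\Pi N+R(H),\qquad \mathcal IH=\Pi(KHK).\tag{4}$$
This defines the remainder $R$. The operator $\mathcal I$ on $\mathcal L$ has eigenvalues in $[\kappa^{-2},\kappa^2]$. Without $R$, ICF would be a block Gauss–Seidel iteration for $\mathcal IH=\Pi N$. We will construct the whole ICF trajectory as a perturbation of that linear trajectory.

There are two obstacles. First, the sampling errors have Frobenius norm of order $\sqrt{p/n}$, which is large. We therefore measure them with weights that decay away from a vertex. Second, each of the $p$ steps evaluates $R$ at a different matrix, and these $p$ errors must not accumulate. We therefore treat all intermediate matrices of an iteration as one object and give that object a norm.

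### 3.2 AN EXAMPLE

On the path $1\leftrightarrow2\leftrightarrow\dots\leftrightarrow p$, one can see directly why the entrywise bounds (2) keep ICF away from singular matrices. Assume (2) with $\varepsilon\le c$. Suppose that an iteration starts from $\Sigma$ with
$$l\,\Sigma_*\preceq\Sigma\preceq u\,\Sigma_*,\qquad \kappa^{-2}\le l\le1\le u\le\kappa^2.\tag{5}$$
Put $Q(x)=x^\top\Sigma_*x$ and $s_i=(\Sigma_*)_{i,i+1}$, and let $e_i$ be the $i$-th unit vector. Terms that refer to vertex $0$ or $p+1$ are omitted below.

At step $i$, the pseudo-variables are $x_{i-1}^\top Y$ and $y_{i+1}^\top Y$. Here $x_{i-1}$ is the coefficient vector of the current residual of variable $i-1$ given its predecessors. The vector $y_{i+1}$ gives the residual of variable $i+1$ given its successors, and it is computed from $\Sigma$. Let $\beta_i,\beta_i',\lambda_i$ be the two fitted coefficients and the residual variance.

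The two pseudo-variables are independent under the current estimate. Hence $x_i=e_i-\beta_ix_{i-1}$, and the iteration ends at
$$\Sigma^+=B\operatorname{diag}(v_i)B^\top,\qquad v_i=\lambda_i+\beta_i'^2\,y_{i+1}^\top\Sigma y_{i+1},$$
where $B$ is unit lower bidiagonal with subdiagonal $(\beta_i)$. The rows of $B^{-1}$ are the $x_i^\top$. Write $\Sigma_*=B_*\operatorname{diag}(v_i^*)B_*^\top$ in the same way, with $\beta_i^*$ and $x_i^*$. Proposition 1, applied to principal submatrices with $\kappa^3$ in place of $\kappa$, gives $\|x_i^*\|_1,\|y_i\|_1\le C$.

Suppose that $|\beta_j-\beta_j^*|\le t\le c$ for all $j<i$. A Neumann series gives $\|x_{i-1}-x_{i-1}^*\|_1\le Ct$. By orthogonality of the true residual,
$$Q(x_{i-1})=v_{i-1}^*+Q(x_{i-1}-x_{i-1}^*).$$
Thus the Gram matrix of $(x_{i-1},e_i,y_{i+1})$ under $S$ is within $C(\varepsilon+t^2)$ of
$$\begin{pmatrix}v_{i-1}^*&s_{i-1}&0\\ s_{i-1}&(\Sigma_*)_{ii}&s_i\\0&s_i&Q(y_{i+1})\end{pmatrix}.$$
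This is the Gram matrix of $(x^*_{i-1},e_i,y_{i+1})$ under $\Sigma_*$, so its eigenvalues are at least $1/\kappa$. The step is therefore well defined, and $|\beta_i-\beta_i^*|\le C(\varepsilon+t^2)$. Taking $t=2C\varepsilon$ closes the induction over $i$.

The least squares formulas now give
$$\left|\frac{v_i}{v_i^*}-\Big(1-\rho_i+\rho_i\frac{y_{i+1}^\top\Sigma y_{i+1}}{Q(y_{i+1})}\Big)\right|\le C\varepsilon,\qquad \rho_i=\frac{s_i^2}{v_i^*Q(y_{i+1})}.$$
The number $v_i^*(1-\rho_i)$ is a residual variance under $\Sigma_*$, so it is at least $1/\kappa$. Hence $\rho_i\le\rho:=1-\kappa^{-2}$. Since $\|B-B_*\|\le C\varepsilon$, we obtain
$$\{1-\rho(1-l)-C\varepsilon\}\Sigma_*\preceq\Sigma^+\preceq\{1+\rho(u-1)+C\varepsilon\}\Sigma_*.$$
In particular, the range allowed in (5) is preserved. For every starting value in $\mathbf P(G)$ with eigenvalues in $[1/\kappa,\kappa]$, it follows that
$$|\hat\Sigma^{(r)}-\Sigma_*|_{\max}\le C(\rho^r+\varepsilon).\tag{6}$$
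General graphs have no such recursion, and we turn to them now.

### 3.3 LOCAL NORMS

A *process* is a function of the step index $s\in\{0,\dots,p\}$. Algebraic operations act at each $s$ separately, and a fixed matrix is regarded as a constant process. For a process $x$ with values in a Euclidean space, define
$$|x|^\circ=\max_s\|x(s)\|,\qquad (|x|^\diamond)^2=2\|x(0)\|^2+2m\sum_{(s,s']}\|x(s')-x(s)\|^2.$$
The sum runs over the dyadic intervals $(k2^j,(k+1)2^j]\subseteq(0,p]$ with integers $j,k\ge0$. The number of different lengths is $m=1+\lfloor\log_2p\rfloor\le3\tau$.

Every interval $(0,s]$ is a disjoint union of at most $m$ dyadic intervals, so $|x|^\circ\le|x|^\diamond$. This is the Rademacher–Menshov device. Related logarithmic bounds for Gauss–Seidel appear in Oswald (1994).

We run the argument with either norm, denoted by $|\cdot|$. Both satisfy $|xy|\le2|x||y|$ for scalar multiples and inner products. For $|\cdot|^\diamond$, this follows from the product rule for increments.

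Fix $0<a\le b/2$. No constant below depends on $a$. Put
$$w^v_j=e^{-a\operatorname{dist}(v,j)},\qquad \nu=\max_v\sum_j(w_j^v)^2 .$$
A *weight* $w$ is one of the $w^v$ or the constant $1$. For a matrix process $M$ with rows $M_j$, $j\in V$, let
$$\|M\|_w^2=\sum_jw_j^2|M_j|^2,\qquad\|M\|_*=\max_v\|M\|_{w^v},\qquad\|M\|_\infty=\max_j|M_j|.$$
Then $\|M\|_\infty\le\|M\|_*\le\sqrt\nu\|M\|_\infty$. A superscript $\circ$ indicates that $|\cdot|^\circ$ is used, whichever norm was chosen. Set
$$(\chi,\gamma)=(1,\sqrt\nu)\ \text{ for }|\cdot|^\circ,\qquad(\chi,\gamma)=(\tau,1)\ \text{ for }|\cdot|^\diamond.$$
For every process $H$ in $\mathcal L$, we have
$$\begin{aligned}\|HM\|_w&\le C\min\{\|H\|_\infty\|M\|_w,\ \|H\|_w\|M\|_\infty\},\\ \|\Pi(M\bar M^\top)\|_w&\le C\|M\|_w\|\bar M\|_\infty,\\ \|KM\|_w&\le C\gamma\|M\|_w.\end{aligned}\tag{7}$$
The first two bounds hold because each row involves at most $d$ vertices, whose weights are comparable. For $|\cdot|^\diamond$, the third follows by applying Proposition 1 to $M(0)$ and to each increment. For $|\cdot|^\circ$, it follows from Schur's test, since (3) and the Cauchy–Schwarz inequality give
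$$\sum_k|K_{jk}|e^{a\operatorname{dist}(j,k)}\le2\kappa\sqrt\nu.\tag{8}$$

A process $X$ in $\mathcal L$ is a *sweep* if $X(i)-X(i-1)\in\mathcal L_i$ for all $i$. Each entry of a sweep changes at most twice, and each change falls in at most $m$ dyadic intervals. Hence every sweep satisfies
$$\|X\|_w\le C\chi\|X\|_w^\circ.\tag{9}$$

### 3.4 THE LINEARIZED ALGORITHM

Let $F_0,F_1,\dots$ be processes in $\mathcal L$. A *chain with forcing* $(F_r)$ is a sequence of sweeps $X_r$ such that $X_{r+1}(0)=X_r(p)$ and
$$\Pi_i\{\mathcal IX_r(i)+F_r(i)\}=0\qquad\text{for all }r\ge0,\ i\in V.$$
Since $\mathcal I$ is positive definite, a chain is determined uniquely and linearly by its initial value $X_0(0)$ and its forcing.

**Proposition 2** *There is $\theta\le1-c$ such that, if $a\le c$, every chain satisfies*
$$\max_{r\le r_0}t^{-r}\|X_r\|^\circ_w\le C\Big(\|X_0(0)\|_w^\circ+\max_{r\le r_0}t^{-r}\|F_r\|_w^\circ\Big)\tag{10}$$
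*for all weights $w$, all $r_0$, and $t\in\{\theta,1\}$. Moreover, $\|\mathcal I^{-1}H\|^\circ_w\le C\|H\|^\circ_w$ for $H\in\mathcal L$.*

*Proof.* Let $(J_e)$ be the standard orthonormal basis of $\mathcal L$, indexed by the edges and the diagonal positions. For $e=\{i,j\}$ and $e'=\{k,l\}$, we have $|\mathcal I_{ee'}|\le|K_{ik}K_{jl}|+|K_{il}K_{jk}|$. By (3), the degree bound and the Cauchy–Schwarz inequality,
$$\sum_{e'}|\mathcal I_{ee'}|\exp\{b\operatorname{dist}(\min e,\min e')\}\le C.\tag{11}$$
Put $[X]^2=\sum_e\max_sX_e(s)^2$. Up to a factor $C$, the norm $\|X\|_w^\circ$ equals $[\Omega X]$, where $\Omega$ multiplies coordinate $e$ by $w_{\min e}$.

For $w=1$ we use the usual descent argument (compare Beck and Tetruashvili 2013). Consider one sweep $X$ with forcing $F$ and increments $z_i=X(i)-X(i-1)$. Write $\|H\|_{\mathcal I}^2=\langle H,\mathcal IH\rangle$. Then
$$\|X(i-1)\|_{\mathcal I}^2=\|X(i)\|_{\mathcal I}^2+2\langle\Pi_iF(i),z_i\rangle+\|z_i\|_{\mathcal I}^2.$$
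Since $\sum_i\|\Pi_iF(i)\|_F^2\le2[F]^2$, summation gives
$$\|X(p)\|^2_{\mathcal I}+c\sum_i\|z_i\|_F^2\le\|X(0)\|^2_{\mathcal I}+C[F]^2.\tag{12}$$

Let $\zeta_e=\sum_i|(z_i)_e|$, so that $\|\zeta\|^2\le2\sum_i\|z_i\|_F^2$. For $i\in e$, the equation of step $i$ yields
$$|(\mathcal IX(p))_e|\le|F_e(i)|+\sum_{e'}|\mathcal I_{ee'}|\zeta_{e'}.$$
By (11), it follows that $\|X(p)\|^2_{\mathcal I}\le C([F]^2+\sum_i\|z_i\|_F^2)$. Combining this with (12), we find $\theta_0\le1-c$ such that
$$\|X(p)\|_{\mathcal I}\le\theta_0\|X(0)\|_{\mathcal I}+C[F].$$
Also $[X]\le\|X(0)\|_F+\|\zeta\|\le C(\|X(0)\|_F+[F])$. Iterating over $r$ proves (10) for $w=1$, with $\theta=(1+\theta_0)/2$.

For general $w$, put $\Delta=\Omega\mathcal I\Omega^{-1}-\mathcal I$. Since $e^{ax}-1\le(a/b)e^{bx}$ for $x\ge0$, (11) bounds the absolute row and column sums of $\Delta$ by $Ca$. Hence $[\Delta X]\le Ca[X]$. As $\Omega$ commutes with each $\Pi_i$, the sequence $(\Omega X_r)$ is a chain with forcing $\Omega F_r+\Delta\Omega X_r$. Apply the case $w=1$, and absorb the term containing $\Delta$ into the left side. The last claim follows from $\|\Delta\|\le\kappa^{-2}/2$. ∎

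From now on $a\le c$. The *linearized trajectory* $(\Lambda_r)$ is the chain with initial value $\Pi W$ and constant forcing $-\Pi N$. Put $\Lambda_\infty=\mathcal I^{-1}\Pi N$.

Call a random matrix *admissible* if it equals $\mathcal T_1\Pi W+\mathcal T_2\Pi N$ for nonrandom operators $\mathcal T_1,\mathcal T_2$ on $\mathcal L$ of norm at most one. The chain $(\Lambda_r-\Lambda_\infty)$ has zero forcing. By Proposition 2,
$$c\Lambda_\infty\ \text{ and }\ c\,\theta^{-r}\{\Lambda_r(s)-\Lambda_\infty\}\ \text{ are admissible for all }r,s.\tag{13}$$

### 3.5 SAMPLING FLUCTUATIONS

Although $U$ and $N$ have large operator norms when $n\ll p$, their products with an admissible matrix are small in any fixed direction.

**Proposition 3** *If $H$ is admissible and $x,y$ are fixed unit vectors, then*
$$\mathbb E\|Hx\|^2\le C/n,\qquad\mathbb E\|x^\top HU\|^2\le C/n,\qquad\mathbb E(x^\top HNy)^2\le C/n^2.$$

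*Proof.* The map $A\mapsto Ax$ on $\mathcal L$ has squared Hilbert–Schmidt norm $\sum_e\|J_ex\|^2\le d$. The covariance operator of $H$ has norm at most $C/n$. Together these prove the first bound.

Write $Y=\Sigma_*^{1/2}\Gamma$ with $\Gamma$ standard normal. Let $\mu$ be the largest row norm in $U$ and $Y/\sqrt n$. By (T1) and $n\ge\log p$, we have $\mathbb E\mu^8\le C$. Derivatives in a direction $\dot\Gamma$ satisfy
$$\dot U=K^{1/2}\dot\Gamma/\sqrt n,\qquad\|\dot H\|_F\le C\mu\|\dot\Gamma\|_F/\sqrt n.$$
The vector $x^\top HU$ is odd in $\Gamma$, so its mean is zero. The squared Hilbert–Schmidt norm of its derivative $\dot\Gamma\mapsto x^\top\dot HU+x^\top H\dot U$ is at most
$$\frac{C\mu^2}n\sum_e\|x^\top J_eU\|^2+C\|Hx\|^2\le\frac{C\mu^4}n+C\|Hx\|^2.$$
The Poincaré inequality gives the second bound.

For the third, write $H=\sum_eJ_e\operatorname{tr}(A_eW)$ with $A_e=\mathcal T_1^*J_e+K(\mathcal T_2^*J_e)K$. Composition with a contraction does not increase a Hilbert–Schmidt norm, so $\sum_e\|A_ey\|^2\le C$. For symmetric $A$, the Wishart covariance formula gives $\mathbb E\{\operatorname{tr}(AW)N\}=2A/n$. Therefore
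$$|\mathbb E\,x^\top HNy|=\frac2n\Big|\sum_e(J_ex)^\top A_ey\Big|\le C/n.$$
Since $\dot N=\dot UU^\top+U\dot U^\top$, the gradient of $x^\top HNy$ has norm at most
$$Cn^{-1/2}\big\{\mu\|\Pi(xy^\top N)\|_F+\|Hx\|\|U^\top y\|+\|x^\top HU\|\big\}.$$
Each coordinate of $Ny$ has second moment at most $C/n$, so $\mathbb E\|\Pi(xy^\top N)\|_F^2\le C/n$. By the first two bounds, hypercontractivity and the Cauchy–Schwarz inequality, each term in braces has second moment at most $C/n$. The Poincaré inequality then bounds the variance by $C/n^2$. ∎

Let $T=[U,K]$, a matrix with $p$ rows, and put
$$\delta=C\sqrt{\nu\tau/n}\ \text{ for }|\cdot|^\circ,\qquad\delta=C\sqrt{\tau^5/n}\ \text{ for }|\cdot|^\diamond.$$

**Proposition 4** *With probability at least $1-\alpha$, (2) holds, and the following bounds hold for both norms. For all weights $w$ and all processes $H$ in $\mathcal L$,*
$$\|T\|_\infty\le C,\qquad\|\Pi(KHN)\|_w\le\delta\|H\|_w.\tag{14}$$
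*For all $0\le r\le\infty$,*
$$\|\Lambda_r\|_\infty\le\delta,\qquad\|K\Lambda_rT\|_\infty\le\delta,\qquad\|\Pi(K\Lambda_rN)\|_\infty\le\delta^2.\tag{15}$$

*Proof.* The bound on $T$ follows from (2), since $\|U_j\|^2=K_{jj}+N_{jj}$. For (15), we treat $\Lambda_\infty$ at level $q=10\tau$ and $\Lambda_r-\Lambda_\infty$ at level $q=10\tau+r$. We use that $\theta^r(10\tau+r)^k\le C\tau^k$ for $0\le k\le2$.

*The norm $|\cdot|^\circ$.* Apply (T1) with $t=q$ to the matrices in (13). Each entry takes at most three values during a sweep. Thus all entries of all $\Lambda_r(s)$ are at most $C\sqrt{\tau/n}$ in size. Now (15) follows from (2) and (8). For (14), use Schur's test with (8) and
$$|(KHN)_{jl}|^\circ\le d\varepsilon\sum_k|K_{jk}|\,|H_k|^\circ.$$

*The norm $|\cdot|^\diamond$.* Let $X=\Lambda_r-\Lambda_\infty$. Its increment over a dyadic interval $I$ has nonzero rows only at vertices in or adjacent to $I$. In the increment of $x^\top X$, we may therefore replace $x$ by its restriction $x_I$ to those vertices. Over intervals of one length, $\sum_I\|x_I\|^2\le d\|x\|^2$. For unit vectors $x,y$, (13) and Proposition 3 thus give
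$$\mathbb E|x^\top X|^2+\mathbb E|x^\top XT|^2\le\frac{C\tau^2\theta^{2r}}n,\qquad\mathbb E|x^\top XNy|^2\le\frac{C\tau^2\theta^{2r}}{n^2}.$$
The same bounds hold for $\Lambda_\infty$ without the factor $\theta^{2r}$.

These processes are polynomials in $\Gamma$ of degrees at most $2$, $3$ and $4$, and $|\cdot|^\diamond$ is a Euclidean norm. By (T2) and Markov's inequality, each exceeds $e\,q^{k/2}$ times its root mean square with probability at most $e^{-q}$, where $k$ is its degree. Taking $x$ proportional to $e_j$ or $Ke_j$, and $y=e_l$, proves (15).

For (14), it suffices to consider constant $H$, because the result can then be applied to $H(0)$ and to each increment. Let $u_k$ be the columns of $KY$, and put $\mathcal M_kH=\Pi(KHu_ku_k^\top)$. The operator in (14) is $n^{-1}\sum_k(\mathcal M_k-\mathbb E\mathcal M_k)$. It acts on the Euclidean space $(\mathcal L,\|\cdot\|_w)$, of dimension at most $p^2$.

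By (7), $\|\mathcal M_k\|\le C|u_k|_{\max}^2$, which has $L^q$ norm at most $C\tau$ for $q=10\tau$. Symmetrization and integration of (T3) bound the $L^q$ norm of the operator by
$$Cn^{-1}\sqrt\tau\,\Big(\sum_k(\mathbb E\|\mathcal M_k\|^q)^{2/q}\Big)^{1/2}\le C\tau^{3/2}/\sqrt n.$$
Apply Markov's inequality for each of the $p+1$ weights.

Apart from (2), the failure probabilities sum to at most $100p^2e^{-10\tau}\le\alpha/2$. ∎

The rest of the argument is deterministic and takes place on this event.

### 3.6 THE REMAINDER

If $\|H\|_\infty\le c$, every value of $\Sigma_*+H$ has eigenvalues in $[1/(2\kappa),2\kappa]$. In that case define
$$D_H=(\Sigma_*+H)^{-1}[Y/\sqrt n,\ I]-T,\qquad\Xi_H=-KHD_H.$$
The resolvent identity reads
$$D_H=-KH(T+D_H)=-KHT+\Xi_H.\tag{16}$$
Denote the two column blocks by superscripts $U$ and $K$. Substituting (16) into
$$g(H)=\Pi\{K+D_H^K-(U+D_H^U)(U+D_H^U)^\top\}$$
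and comparing with (4), we get
$$R(H)=\Pi\{2KHN+\Xi_H^K-2\Xi_H^UU^\top-D_H^U(D_H^U)^\top\}.\tag{17}$$
Call a process $H$ in $\mathcal L$ *$\eta$-regular* if $\|H\|_\infty\le\eta$ and $\|D_H\|_\infty\le\eta$.

**Proposition 5** *Suppose that $\gamma\eta\le c$, $\gamma\delta\le c$ and $\gamma\sqrt\nu\,\delta^2\le c$.*

*(a) If $\bar H$ is $\eta$-regular and $\|H\|_\infty\le\eta$, then $\|D_H-D_{\bar H}\|_w\le C\gamma\|H-\bar H\|_w$.*

*(b) If both are $\eta$-regular, then $\|R(H)-R(\bar H)\|_w\le C(\delta+\gamma^2\eta)\|H-\bar H\|_w$.*

*(c) For $\Lambda=\Lambda_r$, $0\le r\le\infty$,*
$$\|D_\Lambda\|_\infty\le\delta+C\gamma\sqrt\nu\,\delta^2,\qquad \|R(\Lambda)\|_*\le C\gamma\sqrt\nu\,\delta^2.$$

*Proof.* (a) By (16),
$$D_H-D_{\bar H}=-K(H-\bar H)(T+D_{\bar H})-KH(D_H-D_{\bar H}).$$
Apply (7), and absorb the last term into the left side.

(b) By (a) and (7), $\|\Xi_H-\Xi_{\bar H}\|_w\le C\gamma^2\eta\|H-\bar H\|_w$. This controls the two middle terms of (17). The last term changes by at most $C\gamma\eta\|H-\bar H\|_w$, and the first is covered by (14).

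(c) We have $\Xi_\Lambda=K\Lambda(K\Lambda T)-K\Lambda\Xi_\Lambda$. By (7) and (15),
$$\|\Xi_\Lambda\|_*\le C\gamma\sqrt\nu\,\delta^2+C\gamma\delta\|\Xi_\Lambda\|_*.$$
Hence $\|\Xi_\Lambda\|_*\le C\gamma\sqrt\nu\,\delta^2$. With (16), this bounds $D_\Lambda$, and it also bounds the middle terms of (17). The first term has norm at most $2\sqrt\nu\,\delta^2$ by (15). Expanding the last term by (16) bounds its norm by
$$C\{\sqrt\nu\,\delta^2+\|\Xi_\Lambda\|_*(\delta+\|\Xi_\Lambda\|_*)\}\le C\gamma\sqrt\nu\,\delta^2.\qquad∎$$

### 3.7 CONVERGENCE

Choose small constants $c_1,c_2,c_3$, in this order, and put
$$\eta=\frac{c_1}{\chi\gamma^2},\qquad\varrho=\frac{c_2\eta}{\chi\gamma}.$$
Assume that
$$\gamma\sqrt\nu\,\delta^2\le c_3\varrho.\tag{18}$$
This holds for $|\cdot|^\circ$ if $n\ge C\nu^4\tau$, and for $|\cdot|^\diamond$ if $n\ge C\sqrt\nu\,\tau^7$. It implies $\delta\le\eta/2$, and by Proposition 5(c) every $\Lambda_r$ is $\eta$-regular.

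Let $E$ be a sweep with $\|E\|_*^\circ\le\varrho$, and put $H=\Lambda_r+E$. By (9) and Proposition 5(a,c),
$$\|H\|_\infty\le\delta+C\chi\varrho\le\eta,\qquad\|D_H\|_\infty\le\delta+Cc_3\varrho+C\gamma\chi\varrho\le\eta.$$
Thus $H$ is $\eta$-regular. Moreover, by (9) and Proposition 5(b), any two $2\eta$-regular sweeps satisfy
$$\|R(H)-R(\bar H)\|^\circ_w\le Cc_1\|H-\bar H\|_w^\circ.\tag{19}$$

*Curvature.* Let $H(s)$ be a value of an $\eta$-regular process. All matrices of $\mathcal L$ sufficiently close to $H(s)$ are $2\eta$-regular as constant processes. By (19) with $w=1$, the derivative of $R$ at $H(s)$ has norm at most $Cc_1\le\kappa^{-2}/2$. By (4), the Hessian of $f$ at $\Sigma_*+H(s)$ is therefore positive definite.

*The limit.* Consider the map $E\mapsto-\mathcal I^{-1}R(\Lambda_\infty+E)$ on the ball $\{E\in\mathcal L\mid\|E\|_*^\circ\le\varrho\}$. By Proposition 2 and (19), its Lipschitz constant is at most $1/2$. By Proposition 5(c), the image of $0$ has norm at most $C\gamma\sqrt\nu\,\delta^2\le\varrho/2$. The map therefore has a fixed point $\hat E$, and
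$$\|\hat E\|_*^\circ\le C\gamma\sqrt\nu\,\delta^2.\tag{20}$$
Put $\hat H=\Lambda_\infty+\hat E$. Then $g(\hat H)=0$, so $\hat\Sigma=\Sigma_*+\hat H$ is a strict local maximum of the likelihood.

*The trajectory.* Consider a starting value $\Pi S+h$, where $h\in\mathcal L$ and $\|h\|^\circ_*\le c_3\varrho$. The sequences of sweeps $(E_r)$ with $\sup_r\|E_r\|_*^\circ\le\varrho$ form a complete metric space. Map such a sequence to the chain with initial value $h$ and forcing $R(\Lambda_r+E_r)$.

By (10) with $t=1$ and by (19), this map has Lipschitz constant at most $1/2$. The image of $0$ has norm at most $Cc_3\varrho\le\varrho/2$. Let $(E_r)$ be its fixed point, and put $H_r=\Lambda_r+E_r$. The sweeps $H_r$ are $\eta$-regular, and
$$\Sigma_*+H_0(0)=\Pi S+h,\qquad H_{r+1}(0)=H_r(p),\qquad\Pi_ig(H_r(i))=0.$$

*Identification with ICF.* The matrix $\Sigma_*+H_r(i)$ lies in the $i$-th section through $\Sigma_*+H_r(i-1)$. It is a stationary point of (1) with positive definite Hessian. The $B$-block of that Hessian is $2Z_iZ_i^\top/(n\lambda)$, so $Z_iZ_i^\top$ is invertible. Stationarity then says that $B$ is the least squares coefficient and that the residual variance equals $\lambda>0$. Hence step $i$ is well defined and produces $\Sigma_*+H_r(i)$. By induction, we have constructed the ICF trajectory.

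*The rate.* The sequence $(H_r-\hat H)$ is a chain with forcing $R(H_r)-R(\hat H)$. Apply (10) with $t=\theta$, and absorb the forcing by (19). For every weight $w$,
$$\|H_r-\hat H\|^\circ_w\le C\theta^r\|H_0(0)-\hat H\|_w^\circ.\tag{21}$$
Taking $w=1$ gives a rate in the Frobenius norm. Taking the maximum over the $w^v$ gives an entrywise rate with an extra factor $C\sqrt\nu$.

*Other starting values.* For the norm $|\cdot|^\circ$, we have $\varrho=c_1c_2\nu^{-3/2}$, so the condition on $h$ follows from $|h|_{\max}\le c\nu^{-2}$. If $n\ge C\nu^4\tau$, then by (2) this covers all starting values within entrywise distance $c\nu^{-2}/2$ of $\Sigma_*$. When both norms apply they give the same limit, since both cover $h=0$.

We collect these conclusions, taking $a=1/(2C_0)$ for a sufficiently large $C_0$. Part (iii) below combines (20) with the bound $|\Lambda_\infty|_{\max}\le C\sqrt{\tau/n}$ from the proof of Proposition 4.

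**Theorem 6** *There is an absolute constant $A$ with the following property. Let $d,\kappa\ge2$, let $G$ have degrees at most $d-1$, and let the true covariance matrix $\Sigma_*\in\mathbf P(G)$ have eigenvalues in $[1/\kappa,\kappa]$. Fix any order of the vertices and any $\alpha\in(0,1/2]$. Put $C_0=(d\kappa)^A$, $\tau=\log(p/\alpha)$,*
$$\nu=\max_{v\in V}\sum_{j\in V}e^{-\operatorname{dist}(v,j)/C_0},\qquad n_0=C_0\min\{\nu^4\tau,\ \sqrt\nu\,\tau^7\}.$$
*If $n\ge n_0$, then with probability at least $1-\alpha$ the following hold.*

*(i) Every step of ICF started from $\Pi S$ is well defined, and all iterates have eigenvalues in $[1/(2\kappa),2\kappa]$.*

*(ii) The iterates converge to a strict local maximum $\hat\Sigma$ of the log-likelihood with negative definite Hessian, and*
$$\|\hat\Sigma^{(r)}-\hat\Sigma\|_F\le C_0(1-1/C_0)^r\,\|\hat\Sigma^{(0)}-\hat\Sigma\|_F.$$
*The same bound holds in $|\cdot|_{\max}$ with an additional factor $\sqrt\nu$.*

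*(iii) The limit satisfies $|\hat\Sigma-\Sigma_*|_{\max}\le C_0\sqrt{\tau/n}+n_0/n$.*

*(iv) If $n\ge C_0\nu^4\tau$, then (i) and (ii) hold, with the same limit, simultaneously for all starting values in $\mathbf P(G)$ with $|\hat\Sigma^{(0)}-\Sigma_*|_{\max}\le1/(C_0\nu^2)$.*

### 3.8 REMARK ON COMPLEXITY

By (ii), $\lceil C_0\log(C_0/t)\rceil$ iterations shrink the distance to the limit to a fraction $t$ of its initial value. This number is polynomial in $d$ and $\kappa$ and does not depend on $p$ or $n$.

## 4 SAMPLE SIZES

**Corollary 7** *Fix $d$ and $\kappa$, and take $\alpha=1/p$.*

*(a) For every graph, Theorem 6(i)–(iii) holds if $n\ge C_1p^{1/2-\xi}$, where $C_1$ and $\xi>0$ depend only on $d$ and $\kappa$.*

*(b) Suppose that every ball of radius $k$ within a component has at most $\varphi(k)$ vertices, where $\log\varphi(k)=o(k)$. Then Theorem 6(i)–(iv) holds if $n\ge C_2\log p$, where $C_2$ depends only on $d$, $\kappa$ and $\varphi$.*

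*(c) Let $G$ be a path, ordered from one end to the other, and let $n\ge C_3\log p$, where $C_3$ depends only on $\kappa$. With probability at least $1-1/p$, ICF converges linearly to the same strict local maximum from every starting value in $\mathbf P(G)$ with eigenvalues in $[1/\kappa,\kappa]$.*

*Proof.* (a) A ball of radius $k<p$ has at most $d^k$ vertices. Splitting the sum that defines $\nu$ at $k=\lfloor\log p/(2\log d)\rfloor$ gives $\nu\le\sqrt p+p^{1-1/(2C_0\log d)}$. Insert this into $n_0\le C_0\sqrt\nu\,\tau^7$.

(b) Here $\nu\le\sum_k\varphi(k)e^{-k/C_0}+pe^{-p/C_0}$, which is bounded uniformly in $p$.

(c) The quantity $\nu$ is bounded, and (2) holds on the event of Theorem 6. For large $C_3$, (6) shows that the iterates enter the region of Theorem 6(iv) after a number of iterations that depends only on $\kappa$. ∎

Part (b) covers banded matrices and lattices of any fixed dimension. Part (c) covers the identity starting value, however strong the dependence allowed by $\kappa$. Growing degrees are also permitted: since $\nu\le p$, Theorem 6 gives $n_0\le p^{1/2+o(1)}$ whenever $d\kappa=p^{o(1)}$.

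The order $\log p$ in (b) is optimal for the conclusions of Theorem 6, whatever the graph or the starting value.

**Proposition 8** *Let $\Sigma_*=I$ and $M\ge1$. There is $c_4>0$, depending only on $d$ and $M$, with the following property. If $n\le c_4\log p$, then with probability at least $1-e^{-\sqrt p}$ no solution of the likelihood equations has all its eigenvalues in $[1/M,M]$.*

*Proof.* Let $\Sigma$ be such a solution. By the diagonal equations, row $j$ of $\Sigma^{-1}Y/\sqrt n$ has squared norm $(\Sigma^{-1})_{jj}\le M$. Multiplying by $\Sigma$ shows that $S_{ii}\le d^2M^3$ for every $i$.

Let $\pi_0$ be the probability that a squared standard normal variable exceeds $d^2M^3$. The $S_{ii}$ are independent, and each exceeds $d^2M^3$ with probability at least $\pi_0^n$. Such a solution therefore exists with probability at most $\exp(-p\pi_0^n)$. Take $c_4=1/\{2\log(1/\pi_0)\}$. ∎

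## 5 CONCLUSION/EXTENSIONS

ICF can converge without a penalty and without a bounded likelihood. Under a well-conditioned model of bounded degree, it reaches a strict local maximum at a dimension-free rate from $o(\sqrt p)$ observations. On graphs of subexponential growth, order $\log p$ observations suffice, and no smaller order gives a well-conditioned limit in general.

We have not shown that the bound of Corollary 7(a) is optimal for graphs of exponential growth, and we have not optimized the constants or the powers of $\nu$ and $\tau$. It also remains open whether the identity starting value succeeds for all well-conditioned $\Sigma_*$ on graphs other than paths, and what happens when the model is misspecified.
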